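\documentclass[runningheads]{llncs}
\usepackage[T1]{fontenc}
\usepackage{amssymb}
\usepackage{mathtools}
\usepackage{hyperref}

\DeclareMathOperator{\Tr}{Tr}
\DeclareMathOperator{\Rel}{Rel}
\newcommand{\GL}{\mathit{GL}}
\newcommand{\E}{\mathbf{E}}
\newcommand{\HS}{\mathrm{HS}}

\begin{document}

\title{Two random matrices over a fixed finite field\\ give an expander on vectors}
\author{Claude}
\date{Autonomous unpublished manuscript}
\titlerunning{Two random matrices give an expander on vectors}
\institute{}
\maketitle

\begin{abstract}
Choose $d$ uniform elements of $\GL_k(\mathbb{F}_q)$ and let them act on the $n=q^k-1$ non-zero vectors. This gives a $2d$-regular graph described by $O(d\log^2 n)$ random bits. The bound of Caillat-Grenier on its second eigenvalue needs $d$ to grow with $k$, and that of Eberhard and Jezernik needs $d\ge q^C$.

We show that, for fixed $q$ and $k\to\infty$, the graph is an expander with high probability for every $d\ge 2$, which is the optimal range. Over $\mathbb{F}_2$ its normalized second eigenvalue is at most $0.983$. For $d\ge3$ it is at most $0.97$ over every fixed field. Two matrices also suffice for the action on tuples of vectors of fixed length, and three suffice in the bipartite model. Finally, over $\mathbb{F}_2$ and for every fixed $d\ge2$, the random walk from almost every vertex has cutoff at the same time as on a Ramanujan graph.
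\end{abstract}

\section{Introduction}

A regular graph is a spectral expander when the non-trivial eigenvalues of its normalized adjacency matrix stay away from $\pm1$. We write $|\mu_2|$ for the largest of their absolute values. Random permutations are the standard source of such graphs. Two of them already give an expander (Broder and Shamir \cite{BS}), and $d$ of them give a value of $|\mu_2|$ close to the Ramanujan threshold $\sqrt{2d-1}/d$ (Friedman \cite{Fr}). However, a random permutation of $n$ points takes about $n\log n$ bits to store.

Caillat-Grenier \cite{CG} studies the cheaper model in which the permutations are invertible linear maps of $\mathbb{F}_q^k$. In his experiments these graphs behave much like those of the permutation model. His main theorem \cite[Theorem~1]{CG} bounds $\E(|\mu_2|)$ for $q=2$ by a recursively defined expression in $k$ and $d$. This expression is useful when $d$ is comparable to $k$ or larger. For fixed $d$ it exceeds $1$ once $k$ is large, because a positive proportion of all walks is counted as closed.

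Expansion in bounded degree is due to Eberhard and Jezernik \cite[Theorem~1.3]{EJ}. They prove that $d\ge q^{Cr^3}$ random elements have a uniform spectral gap on $r$-tuples of vectors, where $C$ is an absolute constant. Their result covers all classical groups and lets $q$ and $r$ grow. It is modelled on the work \cite{FJRST} on permutations. Two random elements are known to suffice in the opposite regime, for simple groups of bounded rank over large fields \cite{BGGT}.

Here we remove the condition on the number of matrices: for fixed $q$ and $r$, two are enough. We also determine the mixing time from a typical vertex over $\mathbb{F}_2$, for every fixed $d\ge2$.

The difficulty in small degree is that a matrix is determined by $k$ of its values. The trace method needs walks of length at least $2\log_{2d-1}n$, and for $d=2$ this exceeds $k$ over every field. We use two ideas. First, we fix the matrices and keep as the only randomness a change of basis $b$ between two groups of them. A walk consults $b$ only when it passes from one group to the other, so it may be much longer than $k$. This is related to the way many generators are imitated by few in \cite{BBS} and \cite[Section~6]{EJ}. Second, we count the possible linear relations along a closed walk by duality. For a walk that consults $b$ at $T$ places, this gives an error term of about $q^{T-k}$, where a direct count gives $q^{2T-k}$. The constant $0.983$ and the mixing time for $d=2$ depend on this saving.

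\paragraph{\textbf{Paper content.}} Section~\ref{s:models} defines the graphs. Section~\ref{s:bounds} begins with the statements: the bounds for regular graphs (Theorems~\ref{t:main} and~\ref{t:tuples}), the bipartite case (Corollary~\ref{c:bip}), the mixing time (Theorem~\ref{t:cutoff}), and the trace estimate behind them (Proposition~\ref{p:trace}). The proofs follow. Section~\ref{s:final} lists what remains open.

\section{Models for random graphs}\label{s:models}

Throughout, $K=\mathbb{F}_q$, $V=K^k$, $Q=q^k$ and $n=Q-1$. The prime power $q$ and an integer $r\ge1$ are fixed, and $k\to\infty$. ``With high probability'' means with probability tending to $1$.

\subsection{Schreier graphs of the general linear group}

\begin{definition}
Let $g_1,\dots,g_d$ be independent uniform elements of $\GL(V)$. The random Schreier graph $G$ has vertex set $V\setminus\{0\}$ and an edge $(v,g_iv)$ for each $v$ and $i$. It is $2d$-regular, with loops and multiple edges allowed.
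\end{definition}

The same matrices act on $V^r$. The orbit of a tuple under $\GL(V)$ is determined by its linear relations, so the number of orbits is the number $\omega_r$ of subspaces of $K^r$. Let $\pi$ be the unitary representation of $\GL(V)$ on the functions on $V^r$ that sum to zero on every orbit. Then
\begin{equation}\label{e:char}
\Tr\pi(g)=|\ker(g-1)|^r-\omega_r .
\end{equation}
We put
\[
M=\frac1{2d}\sum_{i=1}^d\big(\pi(g_i)+\pi(g_i)^{-1}\big),\qquad \mu^{(r)}=\|M\| .
\]
Thus $\mu^{(1)}$ is the quantity $|\mu_2|$ of $G$.

\subsection{Bipartite graphs}

As in \cite{CG}, take two copies of $V\setminus\{0\}$ and join $v$ on the left to $g_1v,\dots,g_dv$ on the right. This graph is $d$-regular. Apart from the trivial pair $\pm1$, its largest normalized eigenvalue is $\mu_{\mathrm{bip}}=\|\frac1d\sum_i\pi(g_i)\|$, with $r=1$.

\section{Spectral bounds}\label{s:bounds}

\subsection{Spectral bound for regular Schreier graphs}

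\begin{theorem}\label{t:main}
Fix a prime power $q$. For $d\ge2$ let
\[
\beta(q,d)=\begin{cases}
0.983 & \text{if } d=2,\ q=2,\\
1-(4q)^{-4} & \text{if } d=2,\ q>2,\\
0.97 & \text{if } d\ge3 .
\end{cases}
\]
There is $k_0(q)$ such that, for all $k\ge k_0(q)$ and all $d\ge2$,
\[
\E(|\mu_2|)\le\beta(q,d).
\]
Moreover $|\mu_2|\le\beta(q,d)$ with high probability, uniformly in $d$.
\end{theorem}

The range of $d$ is optimal. For $d=1$ the graph is a union of cycles, so $|\mu_2|\to1$.

\begin{theorem}\label{t:tuples}
Fix $q$ and $r$. With high probability, and in expectation for large $k$,
\[
\mu^{(r)}\le 1-(4q^{r^2})^{-2(r+1)}\quad\text{if } d\ge2,
\qquad \mu^{(r)}\le\beta_r\quad\text{if } d\ge3,
\]
where $\beta_r<1$ depends only on $r$.
\end{theorem}

\subsection{Spectral bound for bipartite graphs}

\begin{corollary}\label{c:bip}
Fix $q$ and let $d\ge3$. With high probability, and in expectation for large $k$, we have $\mu_{\mathrm{bip}}\le\sqrt{(1+2\beta(q,2))/3}$. For $q=2$ this is less than $0.995$.
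\end{corollary}

\subsection{Mixing time}

On non-bipartite $2d$-regular Ramanujan graphs the simple random walk has cutoff at time
\[
t_*=\frac{d}{d-1}\log_{2d-1}n ,
\]
and no $2d$-regular graph mixes asymptotically faster \cite{LP}. The linear model over $\mathbb{F}_2$ attains this time from almost every vertex.

\begin{theorem}\label{t:cutoff}
Let $q=2$, and fix $d\ge2$ and $0<\epsilon<1$. With high probability the following holds for all but $o(n)$ starting vertices of $G$. The total variation distance between the simple random walk and the uniform distribution is $1-o(1)$ at time $\lfloor(1-\epsilon)t_*\rfloor$ and $o(1)$ at time $\lfloor(1+\epsilon)t_*\rfloor$.
\end{theorem}

\subsection{A trace estimate for long words}

Let $H$ be a free group with a fixed finite basis, and write $|u|$ for word length. The algebra $K[H]$ is a free ideal ring \cite{Le}, and therefore has a universal field of fractions \cite[Chapter~7]{Co}. We use this in the following form.

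\smallskip\noindent
\emph{The algebra $K[H]$ embeds in a division ring $\mathcal D$ with this property: every $a\times a'$ matrix over $K[H]$ of rank $m$ over $\mathcal D$ is the product of an $a\times m$ matrix and an $m\times a'$ matrix over $K[H]$.}

\smallskip
A homomorphism $\phi:H\to\GL(V)$ turns a matrix $Z$ over $K[H]$ into a block matrix $\phi(Z)$ over $K$. Put $h=k^{2/3}$.

\begin{definition}
We call $\phi$ \emph{$J$-regular} if $\dim\ker\phi(Z)\le h$ for every square matrix $Z$ over $K[H]$ such that $Z$ has size at most $2J+1$, $Z$ is invertible over $\mathcal D$, and each entry of $Z$ is a linear combination of at most four elements of $H$ of length at most $8\sqrt k$.
\end{definition}

\begin{lemma}\label{l:regular}
For fixed $H$ and $J$, a uniform homomorphism $\phi:H\to\GL(V)$ is $J$-regular with high probability.
\end{lemma}

\begin{proof}
We use free steps, forced steps and coincidences as in \cite{BS,EJ}. Fix a matrix $Z$ of size $m$ as in the definition. Let $v\in V^m$ be uniform and independent of $\phi$. Let $\mathbf e_1,\dots,\mathbf e_m$ be the basis of the left module $K[H]^m$. Call $u\mathbf e_i$ a \emph{node} if $u=1$ or $u$ is a suffix of a word occurring in $Z$, and give it the \emph{value} $\phi(u)v_i$. There are $L=O(\sqrt k)$ nodes. We reveal their values in order of increasing $|u|$.

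Consider the step from a node $p$ to a node $ap$, where $a$ is a generator or an inverse of one. It is \emph{forced} if the value of $p$ is a linear combination of values of nodes $p_j$ such that $p_j$ and $ap_j$ have both been revealed. Otherwise it is \emph{free}, and the new value is uniform outside a subspace of dimension at most $L$. Revealing a root $\mathbf e_i$ also counts as free. A \emph{coincidence} is a free step whose value lies in the span of the earlier values. Given the past, it has probability at most $2q^L/Q$.

The space of $K$-linear relations among the revealed values grows only at coincidences and forced steps, each time by one dimension. At a forced step the new relation is $a(p-\sum_j\alpha_jp_j)$, a left multiple of an earlier relation. So all relations lie in a submodule of $K[H]^m$ with one generator per coincidence. If $\phi(Z)v=0$, the $m$ rows of $Z$ are relations. They are independent over $\mathcal D$, so there are at least $m$ coincidences. Hence
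\[
\E|\ker\phi(Z)|=Q^m\,\mathbf P(\phi(Z)v=0)\le(2Lq^L)^m=e^{O(\sqrt k)} .
\]
There are $e^{O(\sqrt k)}$ matrices $Z$. By Markov's inequality, regularity fails with probability at most $e^{O(\sqrt k)}q^{-h}=o(1)$.
\qed\end{proof}

Now let $F=H_0*H_1$, where $H_0$ and $H_1$ are free of fixed finite rank. The \emph{syllables} of an element of $F$ are the factors of its normal form in this free product. Given homomorphisms $\phi_s:H_s\to\GL(V)$ and a uniform $b\in\GL(V)$, define $\phi:F\to\GL(V)$ by
\begin{equation}\label{e:phi}
\phi|_{H_0}=\phi_0,\qquad \phi|_{H_1}=b^{-1}\phi_1 b .
\end{equation}
If $\phi_0,\phi_1,b$ are independent and uniform, then $\phi$ is uniform. We write $\E_b$ for the expectation over $b$ alone.

\begin{proposition}\label{p:trace}
For every $\eta>0$ there is $J=J(r,\eta)$ with the following property. Let $\phi_0,\phi_1$ be $J$-regular. Let $w=u_T\cdots u_1$, where $T\ge2$ is even, $1\ne u_i\in H_{i\bmod 2}$, $|u_i|\le4\sqrt k$ and $rT\le(1-\eta)k$. If $w$ is not a proper power, then
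\[
\big|\E_b\Tr\pi(\phi(w))\big|\le Q^{-1+o(1)}\,q^{r(r+1)T/2},
\]
uniformly in $w$, $\phi_0$ and $\phi_1$.
\end{proposition}

For a fixed non-power word and uniform $\phi$, the expected trace is known to be $O_w(1/Q)$; see \cite{EPS} and \cite[Sections 8--9]{EJ}. The new feature is the dependence on $w$.

\subsection{Proof of Proposition~\ref{p:trace}}

As in \cite{EPS}, we group closed trajectories by the linear relations they satisfy. Set $J_0=\lceil(2r+2)/\eta\rceil$ and $J=2(J_0+r+1)$, and let $k$ be large.

Let $N=rT$ and cut $\{1,\dots,N\}$ into $r$ consecutive blocks of length $T$. Write $i^+$ for the cyclic successor of $i$ in its block, and extend $u_i$ with period $T$. For $s\in\{0,1\}$, the \emph{$s$-pairs} $\{i,i^+\}$ with $i\equiv s\pmod2$ partition $\{1,\dots,N\}$. Put
\[
W_s=\{x\in V^N:\ x_{i^+}=\phi_s(u_i)x_i\text{ for all } i\equiv s \ (\mathrm{mod}\ 2)\}.
\]
Recording the trajectories of $r$ fixed vectors, syllable by syllable, gives
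\begin{equation}\label{e:traj}
|\ker(\phi(w)-1)|^r=\#\{x\in W_0:\ bx\in W_1\}.
\end{equation}

For $c\in K^N$ write $c\cdot x=\sum_ic_ix_i$, and let $\Rel(x)=\{c:c\cdot x=0\}$. For a subspace $R\subseteq K^N$, let $\rho_s(R)$ be the codimension in $W_s$ of $\{x\in W_s:R\subseteq\Rel(x)\}$. Define
\[
e_s(R)=2\rho_s(R)-k\dim R,\qquad
\chi(R)=\rho_0(R)+\rho_1(R)-k\dim R ,
\]
so that $\chi=(e_0+e_1)/2$.

\begin{lemma}\label{l:rank}
\begin{enumerate}
\item[(a)] For all $R$ and $s$ we have $e_s(R)\ge0$.
\item[(b)] If $\chi(R)\le Jk/2$, there are integers $m_s$ with $m_sk-h\le\rho_s(R)\le m_sk$. We call $j=m_0+m_1-\dim R$ the \emph{level} of $R$. Thus $jk-2h\le\chi(R)\le jk$.
\item[(c)] The subspaces of level $0$ are exactly the $\omega_r$ spaces $U\otimes K^T$, where $U$ is a subspace of $K^r$.
\end{enumerate}
\end{lemma}

\begin{proof}
Fix $s$ and name each $s$-pair $\{l,l^+\}$ by $l$. The corresponding vectors $x_l$ are free coordinates on $W_s$. Omitting $\phi_s$ from the notation, the equation $c\cdot x=0$ reads $\sum_l(c_l+c_{l^+}u_l)x_l=0$.

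Let $\Sigma$ be a maximal set of $s$-pairs such that $R$ projects onto the space of their $2|\Sigma|$ coordinates. Let $R'$ be the kernel of this projection, of dimension $\gamma=\dim R-2|\Sigma|$. For $i\in\Sigma$ choose $c^i,\bar c^{\,i}\in R$ that project to the unit vectors at $i$ and at $i^+$. The equation of $c^i$ determines $x_i$. Substituting it in the equation of $\bar c^{\,i}$ leaves an equation in the $x_l$, $l\notin\Sigma$, with coefficients
\begin{equation}\label{e:entry}
\bar c^{\,i}_l+\bar c^{\,i}_{l^+}u_l-u_i\,(c^i_l+c^i_{l^+}u_l).
\end{equation}

By maximality of $\Sigma$, the projection of $R'$ to any other pair has dimension at most $1$. Choose $\gamma$ coordinates on which $R'$ projects bijectively. They lie in distinct pairs, and each vector of the dual basis of $R'$ is non-zero on exactly one of these $\gamma$ pairs. Let $Z$ be the matrix formed by the rows \eqref{e:entry} and the equations of this basis. It has a $\gamma\times\gamma$ diagonal submatrix with non-zero diagonal entries.

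Let $\varrho$ be the rank of $\phi_s(Z)$. Then $\rho_s(R)=k|\Sigma|+\varrho$. Regularity, applied to the diagonal entries, gives $\varrho\ge\gamma(k-h)\ge2\gamma k/3$. Hence
\begin{equation}\label{e:excess}
e_s(R)=2\varrho-\gamma k\ge\varrho/2 ,
\end{equation}
which proves (a).

If $\chi(R)\le Jk/2$, then $e_s(R)\le Jk$ and $\varrho\le2Jk$. Let $m$ be the rank of $Z$ over $\mathcal D$. An invertible submatrix of size $2J+1$ would give $\varrho\ge(2J+1)k-h$, so $m\le2J$. An invertible submatrix of size $m$ gives $\varrho\ge mk-h$, and the factorization of $Z$ gives $\varrho\le mk$. This proves (b).

For $R=U\otimes K^T$, a linear change of the blocks turns the equations into the vanishing of $\dim U$ blocks. So $\rho_s(R)=k\dim R/2$ and the level is $0$.

Conversely, let $R$ have level $0$. For both $s$, \eqref{e:excess} gives $\varrho=0$, hence $\gamma=0$ and $Z=0$. So the vectors $c^i,\bar c^{\,i}$ form a basis of $R$, and \eqref{e:entry} vanishes in $K[H_s]$. In an $s$-pair, give $l$ the \emph{$s$-label} $u_l$ and give $l^+$ the $s$-label $u_l^{-1}$. Let $\sigma_s$ swap the two indices of every $s$-pair. Comparing supports in \eqref{e:entry}, we see that $c^i_l\ne0$ forces $u_i=u_l$, that $c^i_{l^+}\neq0$ forces $u_i=u_l^{-1}$, and that $\bar c^{\,i}=\sigma_sc^i$. Thus $c^i$ is supported on the label $u_i$, and $\bar c^{\,i}$ on the label $u_i^{-1}$. It follows that $R$ is invariant under $\sigma_s$ and under the coordinate projection onto the indices of any one $s$-label.

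Define the \emph{itinerary} of an index as follows: read its $0$-label, apply $\sigma_0$, read the $1$-label, apply $\sigma_1$, and repeat. Taking products of the operators above, we see that $R$ is invariant under the projection onto the indices with a given itinerary. The itinerary is $u_l,u_{l+1},\dots$ for even $l$, and $u_{l-1}^{-1},u_{l-2}^{-1},\dots$ for odd $l$, with subscripts modulo $T$.

Distinct positions modulo $T$ of the same parity have different itineraries, because $w$ is not a proper power. If an even $l$ and an odd $l'$ had the same itinerary, then $u_{l+a}=u_{l'-1-a}^{-1}$ for all $a$. Taking $a\equiv(l'-1-l)/2 \pmod T$ would give a non-trivial element equal to its inverse, which is impossible. So $R$ is the direct sum of $T$ subspaces of $K^r$, one for each position. These subspaces are equal, since $\sigma_0$ and $\sigma_1$ together act transitively on the positions.
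\qed\end{proof}

We next count the spaces that can occur as $\Rel(x)$. Put
\[
\Delta_s(c\mid S)=\rho_s(S+Kc)-\rho_s(S)\in[0,k].
\]
This is the rank of $x\mapsto c\cdot x$ on the solutions of $S$ in $W_s$, so it does not increase when $S$ grows. Call $R$ \emph{closed} if $\Delta_s(c\mid R)>0$ for both $s$ and all $c\notin R$. If $R=\Rel(x)=\Rel(y)$ with $x\in W_0$ and $y\in W_1$, then $R$ is closed.

A \emph{step} is a proper inclusion $S\subset S+Kc$. It changes $\chi$ by $\Delta_0+\Delta_1-k\in[-k,k]$. We call it
\begin{itemize}
\item \emph{null} if $\min_s\Delta_s=0$,
\item \emph{minor} if $0<\min_s\Delta_s\le h$,
\item \emph{major} if $\min_s\Delta_s>h$.
\end{itemize}
Independently of this, we call it \emph{full} if $\max_s\Delta_s=k$. A full step increases $\chi$ by $\min_s\Delta_s\ge0$. We record three facts.

\smallskip\noindent
(F1) A null step from a subspace of a closed space $R$ stays inside $R$. So repeated null steps lead from any $S$ to the smallest closed space $\overline S$ containing it, and $\chi(\overline S)\le\chi(S)$.

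\smallskip\noindent
(F2) If $\chi(S)\le Jk/2$, only $O(1)$ classes $c$ modulo $S$ satisfy $\min_s\Delta_s(c\mid S)\le h$. Indeed, adding to $S$ some $m$ independent classes with $\Delta_s\le h$ gives a space with $0\le e_s\le Jk-m(k-2h)$. So $m\le2J$.

\smallskip\noindent
(F3) Consider a chain of steps from level $j'$ to level $j$, with $\chi\le Jk/2$ throughout. Suppose that $a\le r$ of its steps are not full. Then it has at most $j-j'+a$ major steps and $O(h)$ minor steps. Indeed, by Lemma~\ref{l:rank}(b) a step increases $m_s$ by $1$ if $\Delta_s>h$, and leaves it unchanged otherwise. So a major step raises the level by $1$, any other full step preserves it, and no step lowers it by more than $1$. This bounds the major steps. The major and the non-full steps cut the chain into $O(1)$ pieces. On each piece the integer $\chi$ is non-decreasing, stays in an interval of length $2h$, and increases at every minor step.

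\smallskip
Write $R_i$ for the space of vectors of $R$ supported on $\{1,\dots,i\}$.

\begin{lemma}\label{l:count}
Let $i,m\le N$ and $j\le J_0+1$. Consider the spaces $S$ of level $j$ such that $i-\dim S\le m$ and $S=R_i$ for some closed $R$. There are at most $Q^{o(1)}q^{(j+r)m}$ of them.
\end{lemma}

\begin{proof}
Consider $0=R_0\subseteq R_1\subseteq\dots\subseteq R_i$. A proper inclusion has the form $R_l=R_{l-1}+Kc$ with $c_l=1$. If $T\nmid l$, this step is full: for $s\equiv l$, the free coordinate $x_l$ of $W_s$ does not occur in the equations of $R_{l-1}$. So at most $r$ steps are not full, and $\chi(R_l)\le\chi(S)+rk\le Jk/2$ for all $l\le i$. By (F3) there are at most $j+r$ major steps and $O(h)$ minor steps.

For each of these steps, record its type, its index $l$ and the class of $c$ modulo $R_{l-1}$. This determines the chain. Indeed, at an unrecorded index, (F1) shows that $R_l$ is spanned by the vectors $c$ supported on $\{1,\dots,l\}$ with $\min_s\Delta_s(c\mid R_{l-1})=0$.

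By (F2), the types, the indices and the minor classes can be chosen in $k^{O(h)}=Q^{o(1)}$ ways. Each major class can be chosen in at most $q^{l-1-\dim R_{l-1}}\le q^m$ ways, because $l-\dim R_l$ is non-decreasing in $l$.
\qed\end{proof}

Lemma~\ref{l:count} is efficient for spaces of small codimension. Duality handles the others.

\begin{lemma}\label{l:dual}
For $1\le j\le J_0$, there are at most $Q^{o(1)}q^{jN+(r-1)N/2}$ closed spaces of level $j$.
\end{lemma}

\begin{proof}
For spaces of dimension at least $N/2$, apply Lemma~\ref{l:count} with $i=N$ and $m=N/2$, and note that $(j+r)/2\le j+(r-1)/2$.

For the others, consider the annihilators
\[
W_s^\perp=\{\xi\in(V^*)^N:\ \xi_{i^+}=-\xi_i\circ\phi_s(u_i)^{-1}\text{ for all } i\equiv s\ (\mathrm{mod}\ 2)\}.
\]
Define $\rho_s^*$ and $e_s^*$ from $W_s^\perp$ as $\rho_s$ and $e_s$ were defined from $W_s$. With $\delta=\dim(W_s^\perp\cap(R\otimes V^*))$ we have $\rho_s(R)=k\dim R-\delta$ and $\rho_s^*(R^\perp)=kN/2-\delta$. Therefore
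\begin{equation}\label{e:dual}
\rho_s^*(R^\perp)=\rho_s(R)+k(N/2-\dim R),\qquad e_s^*(R^\perp)=e_s(R).
\end{equation}
So parts (a) and (b) of Lemma~\ref{l:rank} hold for the dual system, and $R^\perp$ has the same level as $R$. The proof of Lemma~\ref{l:count} used only these two parts and the shape of $W_s$, so that lemma holds for the dual system as well. By \eqref{e:dual}, $S^\perp$ is closed in the dual system exactly when no full step ends at $S$.

Let $R$ be closed, of level $j$ and dimension less than $N/2$. Descend from $R$ along full steps for as long as possible. This gives a chain of full steps $S_0\subset S_1\subset\dots\subset R$ with $S_0^\perp$ closed in the dual system. Along it $\chi\le\chi(R)$. Let $j'\le j$ be the level of $S_0$. The number of choices for $S_0$ is at most
\[
Q^{o(1)}q^{j'N+(r-1)N/2}.
\]
For $j'\ge1$ this follows from the dual form of Lemma~\ref{l:count}, since $S_0^\perp$ has codimension less than $N/2$. For $j'=0$ it follows from Lemma~\ref{l:rank}(c).

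We recover $R=\overline R$ from $S_0$ by following the closures $\overline{S_a}$. If $S_{a+1}=S_a+Kc$, then $\overline{S_{a+1}}$ is determined by $\overline{S_a}$ and the class of $c$ modulo $\overline{S_a}$. A null step does not change the closure. At a minor step we have $\min_s\Delta_s(c\mid\overline{S_a})\le h$, so there are $O(1)$ choices by (F1) and (F2). At a major step there are at most $q^N$ choices. By (F3) there are $O(h)$ minor steps and at most $j-j'$ major steps. So each $S_0$ gives at most $Q^{o(1)}q^{(j-j')N}$ spaces $R$. Summing over $j'$ finishes the proof.
\qed\end{proof}

We can now estimate the expectation of \eqref{e:traj}. Let $\tau_R$ be the expected number of $x$ counted there with $\Rel(x)=R$. Let $n_s(R)$ be the number of $x\in W_s$ with $\Rel(x)=R$, so that $n_s(R)\le Q^{N/2}q^{-\rho_s(R)}$. If two tuples have the same relations and span spaces of dimension $m\le N$, then $b$ maps the first to the second with probability $\prod_{a<m}(Q-q^a)^{-1}$. If their relations differ, the probability is $0$. Hence
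\begin{equation}\label{e:tau}
\tau_R=n_0(R)\,n_1(R)\,Q^{\dim R-N}\big(1+O(q^N/Q)\big)\le2q^{-\chi(R)},
\end{equation}
and $\tau_R=0$ unless $R$ is closed. We split $\sum_R\tau_R$ into three parts.

\smallskip\noindent
\emph{Level $0$.} Here $e_0(R)=e_1(R)=0$. For $c\notin R$, Lemma~\ref{l:rank}(a) gives $\Delta_s(c\mid R)\ge k/2$, and then (b) gives $\Delta_s(c\mid R)\ge k-h$. A union bound over $c$ yields
\[
n_s(R)=Q^{(N-\dim R)/2}\big(1-O(q^{N+h}/Q)\big).
\]
So these spaces contribute $\omega_r+O(q^{N+h}/Q)$.

\smallskip\noindent
\emph{Levels $1$ to $J_0$.} By \eqref{e:tau} and Lemma~\ref{l:dual}, these contribute at most
\[
Q^{o(1)}q^{(r-1)N/2}\sum_{j=1}^{J_0}(q^N/Q)^j\le Q^{-1+o(1)}q^{(r+1)N/2}.
\]

\noindent
\emph{Spaces with $\chi(R)>J_0k$.} Let $i$ be the first index with $\chi(R_i)>J_0k$. Then $S=R_i$ has level $J_0+1$. By Lemma~\ref{l:count}, closed spaces $R$ give rise to at most $Q^{o(1)}q^{(J_0+1+r)N}$ pairs $(i,S)$.

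Fix such a pair, and let $W_s'$ be the projection of $W_s$ to the first $i$ coordinates. In total at most $i+1$ of the $0$-pairs and $1$-pairs meet $\{1,\dots,i\}$, so $|W_0'||W_1'|\le Q^{i+1}$. A proportion $q^{-\rho_s(S)}$ of $W_s'$ satisfies the equations of $S$. So the probability that some $x'\in W_0'$ with $\Rel(x')=S$ has $bx'\in W_1'$ is at most
\[
Q^{i+1}q^{-\rho_0(S)-\rho_1(S)}\cdot2Q^{\dim S-i}=2Qq^{-\chi(S)} .
\]
The count \eqref{e:traj} never exceeds $Q^r$, and $q^N\le Q^{1-\eta}$. So this part contributes at most
\[
Q^{r+1+o(1)}\,q^{(J_0+1+r)N}\,Q^{-(J_0+1)}\le Q^{2r+1-\eta(J_0+1)+o(1)}\le Q^{-1}.
\]
Adding the three parts and using \eqref{e:char} proves Proposition~\ref{p:trace}. \qed

\subsection{From traces to operators}

For a finitely supported $f:F\to\mathbb R$, write $\pi(f)=\sum_wf(w)\pi(\phi(w))$, with $\phi$ as in \eqref{e:phi}. Let $\|\cdot\|_{\HS}$ be the Hilbert--Schmidt norm.

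\begin{lemma}\label{l:hs}
Fix $\eta>0$. Let $\phi_0,\phi_1$ be $J(r,\eta)$-regular and let $2rt\le(1-\eta)k$. Suppose that $f$ is supported on elements with at most $t$ syllables, each of length at most $\sqrt k$. Then
\[
\E_b\|\pi(f)\|_{\HS}^2\le Q^{o(1)}\Big(Q^r\|f\|_2^2+Q^{-1}q^{r(r+1)t}\|f\|_1^2\Big).
\]
\end{lemma}

\begin{proof}
Only $O(k^{3/2})$ word lengths occur in the support. By the triangle inequality we may assume that all its words have the same length. We have
\[
\|\pi(f)\|_{\HS}^2=\sum_{w,w'}f(w)f(w')\Tr\pi(\phi(w^{-1}w')).
\]
Call $(w,w')$ \emph{degenerate} if $w^{-1}w'$ is a proper power or is conjugate into $H_0$ or $H_1$. For any other pair, a cyclic reduction of $w^{-1}w'$ has an even number $T\le2t$ of syllables, each of length at most $4\sqrt k$. By Proposition~\ref{p:trace}, these pairs account for the second term.

Fix $w$, and let $w'\ne w$ form a degenerate pair with it. Write $w=pw_1$ and $w'=pw_2$, where $p$ is the longest common prefix. The reduced word $w_1^{-1}w_2$ has the form $vcv^{-1}$ with $c$ cyclically reduced. Since $|w_1|=|w_2|$, the word $w_1^{-1}$ consists of $v$ and the first half of $c$. So $w'$ is determined by $|p|$, $|v|$ and the second half of $c$.

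If $c$ is a proper power, its second half is determined by its first half and its period. If $c$ lies in a factor, its second half is part of a syllable of $w'$, which leaves $e^{O(\sqrt k)}$ choices. Thus degeneracy is a symmetric relation in which each $w$ has $Q^{o(1)}$ partners. The sum of $|f(w)f(w')|$ over degenerate pairs is therefore at most $Q^{o(1)}\|f\|_2^2$, and each trace is at most $Q^r$ in absolute value.
\qed\end{proof}

In the next lemma $H_0$ and $H_1$ are copies of one free group $H$. Let $f\neq0$ be a fixed real function with finite support in $H\setminus\{1\}$ and with $f(u^{-1})=f(u)$. Let $f_0,f_1$ be its copies on $H_0,H_1$. Put
\[
X=\pi(f_0),\qquad Y=\pi(f_1),\qquad
\zeta_f=q^{r^2/2}\,\|f\|_1^{r/(r+1)}\,\|f\|_2^{1/(r+1)} .
\]
The operators $X$ and $Y$ are self-adjoint, and we use the usual order $\preceq$ on such operators.

\begin{lemma}\label{l:ineq}
Fix $\zeta>\zeta_f$. Let $\phi_0,\phi_1$ be $J$-regular, with $J$ large enough in terms of $f,q,r$. Suppose that $\zeta+X$ and $\zeta+Y$ are positive definite. Then, with high probability over $b$ and uniformly in $\phi_0,\phi_1$,
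\[
X(\zeta+X)^{-1}+Y(\zeta+Y)^{-1}\preceq1 .
\]
\end{lemma}

\begin{proof}
We first show that, with high probability, $XY$ has spectral radius less than $\zeta^2$. This is clear if $\zeta_f\ge\|f\|_1$. Otherwise
\[
B:=q^{r(r+1)}\|f\|_1^2/\|f\|_2^2>q^{r(r+1)^2}\ge q^{2r(r+1)} .
\]
Let $t$ be the largest even integer with $B^t\le Q^{r+1}$. Then $t=\Theta(k)$, and $2rt\le(1-\eta)k$ for some fixed $\eta>0$. By uniqueness of normal forms, the alternating convolution of $t$ factors $f_0,f_1$ has norms $\|f\|_1^t$ and $\|f\|_2^t$. Lemma~\ref{l:hs} gives
\[
\E_b\|(XY)^{t/2}\|_{\HS}^2\le Q^{r+o(1)}\|f\|_2^{2t}=Q^{o(1)}\zeta_f^{2t}.
\]
By Markov's inequality, the spectral radius is at least $\zeta^2$ with probability at most $Q^{o(1)}(\zeta_f/\zeta)^{2t}=o(1)$.

The rest is the usual resolvent computation for free products (compare \cite[Section~9]{Wo}). Suppose that the stated inequality fails. The operator $X(\xi+X)^{-1}+Y(\xi+Y)^{-1}$ is continuous in $\xi\ge\zeta$ and tends to $0$ as $\xi\to\infty$. So for some $\xi\ge\zeta$ it fixes a vector $\psi\ne0$. Put $\psi_0=\xi(\xi+X)^{-1}\psi$ and $\psi_1=\xi(\xi+Y)^{-1}\psi$. Then
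\[
\psi_0=\psi-X(\xi+X)^{-1}\psi=Y\psi_1/\xi,
\]
and likewise $\psi_1=X\psi_0/\xi$. So $XY\psi_1=\xi^2\psi_1$, and the spectral radius is at least $\zeta^2$.
\qed\end{proof}

\subsection{Proof of Theorems~\ref{t:main} and~\ref{t:tuples}}

\paragraph{Two matrices.} Let $H=\langle a\rangle$ be infinite cyclic. Realize $(g_1,g_2)$ through \eqref{e:phi}, with $\phi_0,\phi_1,b$ independent and uniform. By Lemma~\ref{l:regular} we may assume that $\phi_0$ and $\phi_1$ are regular. Put $A_i=(\pi(g_i)+\pi(g_i)^{-1})/2$, so that $M=(A_1+A_2)/2$.

Fix $0<z<1$ and a sign. Let $f(a^e)=(\pm z)^{|e|}$ for $0<|e|\le L$, and $f=0$ elsewhere. Then $\zeta_f<\zeta$, where
\begin{equation}\label{e:zeta}
\zeta^2=q^{r^2}\Big(\frac{2z}{1-z}\Big)^{2r/(r+1)}\Big(\frac{2z^2}{1-z^2}\Big)^{1/(r+1)} .
\end{equation}
Our choices of $z$ will satisfy $\zeta\ge1$. By the formula for the Poisson kernel, $X\to p(\pm A_1)$ and $Y\to p(\pm A_2)$ in norm as $L\to\infty$, uniformly in $k$, where
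\[
p(y)=\frac{1-z^2}{1+z^2-2zy}-1>-1\qquad(-1\le y\le1).
\]
Set
\[
\Psi(y)=\frac{p(y)}{\zeta+p(y)}=\frac{2zy-2z^2}{\zeta(1+z^2)-2z^2-2(\zeta-1)zy}.
\]
Given $\epsilon>0$, take $L$ large and fixed. Lemma~\ref{l:ineq} shows that, with high probability and for both signs,
\[
\Psi(\pm A_1)+\Psi(\pm A_2)\preceq1+\epsilon .
\]

The function $\Psi$ is strictly increasing on $[-1,1]$. It is also convex, since its derivative is a positive constant divided by the square of a positive non-increasing function. Choose the sign for which $\mu^{(r)}$ is an eigenvalue of $\pm M$, and take a unit eigenvector. Jensen's inequality, applied to the average of its spectral measures for $\pm A_1$ and $\pm A_2$, gives $2\Psi(\mu^{(r)})\le1+\epsilon$. The equation $\Psi(y)=1/2$ means $p(y)=\zeta$, and its solution is
\[
y_0=\frac1{2z}\Big(1+z^2-\frac{1-z^2}{1+\zeta}\Big).
\]
So, if $0<y_0<1$, then for every $\beta'>y_0$ we have $\mu^{(r)}\le\beta'$ with high probability.

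For $q=2$ and $r=1$, take $z=1/2$. Then $\zeta^2=4\sqrt{2/3}$, so $1<\zeta<1.8073$ and
\[
y_0=\frac54-\frac{3}{4(1+\zeta)}<0.9829 .
\]
In general, define $D$ by $2D+2=(4q^{r^2})^{r+1}$ and take $z=D/(D+2)$. The two brackets in \eqref{e:zeta} equal $D$ and $D^2/(2D+2)$. Hence $\zeta=D/2\geq 1$ and
\[
1-y_0=\frac{2}{(D+2)^2}>(4q^{r^2})^{-2(r+1)} .
\]

\paragraph{Three matrices.} Let $H$ be free of rank $2$. Let $\phi_0=\phi_1$ send its basis to $g_1,g_2$, and let $b=g_3$. Lemma~\ref{l:regular} again gives regularity with high probability. Put $A=(A_1+A_2)/2$.

Let $f$ be the indicator of the words of length $\ell$ in $H$, with $\ell$ even, and let $\zeta=2\zeta_f$. Since $\|f\|_1=\|f\|_2^2=4\cdot3^{\ell-1}$, the number $\zeta$ is a constant multiple of $\kappa^\ell$, where
\[
\kappa=3^{(2r+1)/(2r+2)}\in(\sqrt3,3).
\]
The three-term recurrence for non-backtracking walks gives $X=p_\ell(A)$, where
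\[
p_\ell(y)=\alpha_1^\ell+\alpha_2^\ell+\frac23\sum_{j=1}^{\ell-1}\alpha_1^j\alpha_2^{\ell-j},
\qquad \alpha_1+\alpha_2=4y,\quad\alpha_1\alpha_2=3 .
\]
If $\alpha_1,\alpha_2$ are not real, then $|p_\ell(y)|\le(\ell+1)3^{\ell/2}$, which is $o(\zeta)$ as $\ell\to\infty$. If they are real, then $p_\ell(y)\ge\max_i|\alpha_i|^\ell$.

Fix $\theta$ with $(\kappa+3/\kappa)/4<\theta<1$, and let $P$ be the spectral projection of $A$ onto $\{|y|>\theta\}$. On that set $p_\ell/\zeta\to\infty$ uniformly. So, given $\epsilon>0$, a large fixed $\ell$ makes $\zeta+X$ positive definite and gives $X(\zeta+X)^{-1}\succeq P-\epsilon/2$. Since $Y=\pi(g_3)^{-1}X\pi(g_3)$, Lemma~\ref{l:ineq} shows that with high probability
\[
P+\pi(g_3)^{-1}P\,\pi(g_3)\preceq1+\epsilon .
\]

Let $\psi$ be a unit vector. Write $\|P\psi\|=\cos\alpha$ and $\|P\pi(g_3)\psi\|=\cos\alpha'$, with $\alpha,\alpha'\in[0,\pi/2]$, and put $\delta=|\alpha-\alpha'|$. Splitting both vectors along $P$ gives $|\langle\pi(g_3)\psi,\psi\rangle|\le\cos\delta$. We also have
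\[
\cos^2\alpha+\cos^2\alpha'\le1+\epsilon,\qquad \cos^2\alpha-\cos^2\alpha'\le\sin\delta .
\]
Therefore
\begin{align*}
3|\langle M\psi,\psi\rangle|&\le2\big(\theta+(1-\theta)\cos^2\alpha\big)+\cos\delta\\
&\le1+\theta+\epsilon+(1-\theta)\sin\delta+\cos\delta\\
&\le1+\theta+\epsilon+\sqrt{1+(1-\theta)^2}.
\end{align*}
For small $\epsilon$ this is less than $3$, and it does not depend on $q$. For $r=1$ we have $(3^{3/4}+3^{1/4})/4<0.899$. So we may take $\theta=0.9$, and we get $|\mu_2|\le0.969$ with high probability.

\paragraph{More matrices, and expectations.} Let $d_0\in\{2,3\}$, and let $\beta$ be one of the bounds claimed for $d_0$ matrices. We have found $\beta'<\beta$ such that $\mu^{(r)}\le\beta'$ with high probability. As $\mu^{(r)}\le1$, it follows that $\E(\mu^{(r)}-\beta')_+\to0$.

For $d\ge d_0$, the operator $M$ is the average of the corresponding operators over all $d_0$-element subsets of the generators. By convexity, $\E(\mu^{(r)}-\beta')_+$ is no larger for $d$ than for $d_0$. Both theorems follow, uniformly in $d$. \qed

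\subsection{Proof of Corollary~\ref{c:bip}}

By the same averaging, it is enough to prove a strictly smaller bound for $d=3$, with high probability. We have
\[
9\mu_{\mathrm{bip}}^2=\Big\|3+\sum_{i<j}C_{ij}\Big\|,\qquad C_{ij}=\pi(g_i^{-1}g_j)+\pi(g_j^{-1}g_i).
\]
Any two of the three matrices $g_i^{-1}g_j$ with $i<j$ are independent and uniform. So, with high probability, the sum of any two of the $C_{ij}$ has norm at most $4\beta'$, where $\beta'<\beta(q,2)$ is as above. The sum of all three then has norm at most $6\beta'$. \qed

\subsection{Proof of Theorem~\ref{t:cutoff}}

We combine a second moment bound with the spectral gap, as in \cite{GK}. Put $\ell_*=\log_{2d-1}n$. The simple random walk on the free group $F$ of rank $d$ has speed $(d-1)/d$. So at time $\lfloor(1-\epsilon)t_*\rfloor$ the walk on $G$ is, with probability $1-o(1)$, within distance $(1-\epsilon/2)\ell_*$ of its start. This ball has $o(n)$ vertices, which proves the first claim.

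For the second claim take $r=1$. Let $H_0$ be generated by the first basis element of $F$, and $H_1$ by the others. Let $\nu$ be the law of the walk on $F$ at time $m=\lceil t_*\rceil$. With probability $1-o(1)$, a word drawn from $\nu$ has length $(1+o(1))\ell_*$. Given its length, it is a uniform reduced word, so its letters form a stationary irreducible Markov chain. Two consecutive letters lie in different factors with probability
\[
\frac{4(d-1)}{d(2d-1)}\le\frac23 .
\]
We have $\frac23\ell_*\le\frac23k\log_32<0.421k$. So with probability $1-o(1)$ the word has at most $t=0.43k$ syllables. Syllable lengths have geometric tails, so with probability $1-o(1)$ they are all at most $\sqrt k$.

Let $f$ be the restriction of $\nu$ to the words that meet these three conditions on length and syllables. Then $\|f\|_1=1-o(1)$ and $\|f\|_2^2\le\max f\le n^{-1+o(1)}$. Since $2t=0.86k$, Lemmas~\ref{l:regular} and~\ref{l:hs} and Markov's inequality give $\|\pi(f)\|_{\HS}^2\le n^{o(1)}$ with high probability.

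Let $m'=\lfloor(1+\epsilon)t_*\rfloor-m$, which is of order $k$. By Theorem~\ref{t:main}, with high probability
\[
\|M^{m'}\pi(f)\|_{\HS}^2\le0.983^{2m'}n^{o(1)}=o(1).
\]
For a vertex $v$, let $\lambda_v$ be the measure obtained by moving $v$ according to $f$ and then taking $m'$ steps of the walk. By the Cauchy--Schwarz inequality,
\[
\frac1n\sum_v\Big\|\lambda_v-\frac{\|f\|_1}{n}\Big\|_1^2
\le\sum_v\Big\|\lambda_v-\frac{\|f\|_1}{n}\Big\|_2^2=\|M^{m'}\pi(f)\|_{\HS}^2=o(1).
\]
The law of the walk from $v$ at time $m+m'$ differs from $\lambda_v$ by a measure of mass $1-\|f\|_1=o(1)$. So it is $o(1)$-close to uniform for all but $o(n)$ vertices $v$. \qed

\section{Final comments}\label{s:final}

Over a fixed field, linear permutations expand as soon as there are two of them, just as general permutations do. Over $\mathbb{F}_2$ they also give the optimal mixing time from almost every vertex.

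Our results are asymptotic in $k$. We have not computed $k_0(q)$, so they do not replace the numerical bounds of \cite{CG} for specific parameters with $d$ comparable to $k$. Our constants also lie above the Ramanujan threshold, which is about $0.866$ for $d=2$. The experiments in \cite{CG} suggest that $|\mu_2|$ converges to this threshold for fixed $d$, and we do not prove this.

We do not know whether the gap for two matrices can be made independent of $q$, as it is for three. Finally, the proof needs a uniform change of basis, so it does not apply to the Toeplitz model of \cite{CG}.

\end{document}
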